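# A sharp test for vanishing step size enlargements in linear split inverse problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Alakoya, Mewomo and Gibali solve split common fixed point problems with multiple output sets by a Tikhonov-regularized method whose step sizes may be enlarged by arbitrary nonnegative null sequences. We determine when strong convergence survives without the regularization, for affine mappings, constant weights and transfer operators that are multiples of coisometries. Suppose the squares of the first $n$ enlargements sum to at most $V_n$, where $V_n$ is positive and nondecreasing. Then strong convergence is guaranteed if and only if $\sum_n \log n/(nV_n)=\infty$. The critical size of an enlargement is therefore $\sqrt{(\log n)/n}$, which is not square summable. The counterexample uses two linear firmly nonexpansive mappings and one decreasing enlargement. It also shows that Sakai's theorem on quasi-periodic products of projections does not extend to linear firmly nonexpansive mappings.

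*Key words and phrases.* Split inverse problems. Step size enlargement. Strong convergence. Products of contractions.

## 1. INTRODUCTION

Let $H_0=H,H_1,\dots,H_N$ be real Hilbert spaces, $N\ge1$. Let $A_i:H\to H_i$ be bounded linear operators with $A_0=I$, and let $T_i^j$, $j=1,\dots,M$, be mappings on $H_i$. The *split common fixed point problem with multiple output sets* asks for a point of

$$\Omega:=\bigcap_{i=0}^N\bigcap_{j=1}^M A_i^{-1}(\operatorname{Fix}T_i^j).\tag{1.1}$$

Reich et al. [16] introduced it as an extension of the split problems of Censor and Elfving [6] and Censor and Segal [7]. Alakoya, Mewomo and Gibali [1] treated demicontractive mappings by the following method, which we recall in the single-valued case.

**Algorithm 1.1** ([1, Algorithms 3.2 and 4.5]). Let $x_0,x_1\in H$. For $n\ge1$:

**Step 1.** Pick $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$, and put
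$$w_n=(1-\alpha_n)(x_n+\theta_n(x_n-x_{n-1})).$$

**Step 2.** With $e_{n,i}^j=A_iw_n-T_i^jA_iw_n$, and omitting the terms in which $e_{n,i}^j=0$, put
$$x_{n+1}=w_n-(1-\xi_n)\sum_{i,j}\delta_{n,i}\beta_{n,i}^j\,(\phi_i^j+\phi_{n,i}^j)\frac{\|e_{n,i}^j\|^2}{\|A_i^*e_{n,i}^j\|^2}A_i^*e_{n,i}^j .$$

A distinctive feature of the method is the *enlargement* $\phi_{n,i}^j\ge0$, which is only required to tend to zero. Theorem 4.3 of [1] gives strong convergence under hypotheses that include $\sum\alpha_n=\infty$.

For nonlinear mappings some regularization is needed, as the examples of Genel and Lindenstrauss [8] and Hundal [11] show. Linear problems behave better. The powers of a linear averaged operator converge strongly (Baillon, Bruck and Reich [3]). So do periodic and quasi-periodic products of orthogonal projections (Halperin [10], Sakai [17]) and products of a decreasing sequence of positive contractions (Ando, Miyamoto and Ozawa [2]). The divergent products of projections found by Paszkiewicz [15], Kopecká and Müller [12], and Kopecká and Paszkiewicz [13] leave a projection unused for longer and longer periods.

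In Algorithm 1.1 every mapping is used at every step. With constant weights and $A_i=I$, their relative weights even converge to positive limits. This suggests two questions.

*Can the condition $\sum\alpha_n=\infty$ be dropped for linear problems? If the enlargements prevent this, how large may they be?*

We answer both for affine mappings, constant weights $\delta_i,\beta_i^j$, and operators with $A_iA_i^*=c_iI$. Let $\alpha_n$ and $\epsilon_n$ be summable and let $V_n>0$ be nondecreasing. Theorem 4.7 shows that the bound $\sum_{k\le n}\sum_{i,j}(\phi_{k,i}^j)^2\le V_n$ guarantees strong convergence if and only if

$$\sum_{n\ge2}\frac{\log n}{nV_n}=\infty.\tag{1.2}$$

The usual argument, which treats the enlargement as a summable error, covers bounded $V_n$. We know of no earlier condition that goes further for general linear mappings, and of no earlier linear counterexample whose weights converge to positive limits.

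The sufficiency proof uses a logarithmic spectral cutoff of the operator $\sum x_n\otimes x_n$. The cutoff, and the form of (1.2), parallel the volume test for recurrence of Brownian motion (see [9]). Our commutator estimate resembles bounds on entangling rates [5]. The counterexample follows a weakly null curve on the unit sphere, an idea used in [11] and recently in [4]. What is new there is a divided difference formula that makes two fixed linear operators drive the curve.

Section 2 collects preliminaries. Section 3 states the assumptions and reduces the algorithm to a linear recursion, which is analyzed in Section 4. Applications and explicit examples follow in Sections 5 and 6, and Section 7 concludes.

## 2. PRELIMINARIES

We write $x\otimes x$ for the operator $v\mapsto\langle v,x\rangle x$. Traces are taken only of operators of finite rank. The symbol $\asymp$ means equality up to positive constant factors.

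**Definition 2.1.** A mapping $T$ with a fixed point is *$k$-demicontractive*, $0\le k<1$, if
$$\langle x-Tx,x-p\rangle\ge\tfrac{1-k}2\|x-Tx\|^2\qquad\text{for all }x\text{ and all }p\in\operatorname{Fix}T.$$
A bounded linear operator $F$ is *$\rho$-cocoercive*, $\rho>0$, if $\langle Fx,x\rangle\ge\rho\|Fx\|^2$ for all $x$. A linear mapping $T$ is *firmly nonexpansive* if $I-T$ is $1$-cocoercive.

The operator $F$ is $\rho$-cocoercive exactly when $\|I-2\rho F\|\le1$. In that case $F^*$ is also $\rho$-cocoercive, $\ker F=\ker F^*$, and $\|F\|\le1/\rho$.

Throughout, $r_l=2^{2^l}$ for $l\ge0$, so that $r_{l+1}=r_l^2$.

**Lemma 2.2.** *For a positive nondecreasing sequence $V_n$, condition (1.2) is equivalent to $\sum_l4^l/V_{r_l}=\infty$.*

*Proof.* Use monotonicity and $\sum_{r_l\le n<r_{l+1}}(\log n)/n\asymp4^l$. □

**Definition 2.3.** A function $\psi\in C^3(\mathbb R)$ is a *slow profile* if $\psi'<0$, $\psi(u)\to0$ as $u\to+\infty$, and, for some constant $C$,
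$$|\psi''|+|\psi'''|\le C|\psi'|,\qquad\sum_n\frac1{n^2\psi'(\log n)^2}<\infty .$$

It is enough to give $\psi$ on a half-line $[u_0,\infty)$. Indeed, $\log(-\psi')$ then has bounded first and second derivatives. We may extend it to $\mathbb R$ with the same property and integrate.

We also use the following standard bound for a function $f$ of bounded variation on $\mathbb R$:
$$\|f(\cdot-h)-f\|_{L^2}^2\le2\|f\|_\infty\operatorname{Var}(f)\,|h|.\tag{2.1}$$

## 3. MAIN RESULTS

We impose one set of conditions on the problem and one on the parameters.

**Assumption L.**

- (L1) Each $T_i^j$ is continuous, affine and $k_i^j$-demicontractive, and $\Omega\ne\emptyset$.
- (L2) $A_iA_i^*=c_iI$ for some $c_i>0$.

**Assumption P.**

- (P1) $\alpha_n\in[0,1)$, $\epsilon_n\ge0$ and $\sum(\alpha_n+\epsilon_n)<\infty$.
- (P2) The $\xi_n$ lie in a compact subset of $(0,1)$. The weights $\delta_{n,i}=\delta_i>0$ and $\beta_{n,i}^j=\beta_i^j>0$ are constant, with $\sum_i\delta_i=\sum_j\beta_i^j=1$. Also $0<\phi_i^j<1-k_i^j$.
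- (P3) $0\le\phi_{n,i}^j\to0$.

Number the pairs $(i,j)$ by $\nu=1,\dots,m$, and let $L_i^j$ be the linear part of $T_i^j$. Put
$$F_\nu=c_i^{-1}A_i^*(I-L_i^j)A_i,\quad a_\nu=\delta_i\beta_i^j\phi_i^j,\quad\sigma_{n,\nu}=\delta_i\beta_i^j\phi_{n,i}^j,\quad\tau_n=1-\xi_n .$$
By (L2), the quotient in Step 2 equals $1/c_i$. Hence, for any $x^\dagger\in\Omega$,

$$x_{n+1}-x^\dagger=U_n(w_n-x^\dagger),\qquad U_n:=I-\tau_n\sum_{\nu}(a_\nu+\sigma_{n,\nu})F_\nu.\tag{3.1}$$

Since $\|F_\nu x\|^2=c_i^{-1}\|(I-L_i^j)A_ix\|^2$, the operator $F_\nu$ is $\rho_\nu$-cocoercive with $\rho_\nu=(1-k_i^j)/2$. Moreover $\Omega=x^\dagger+Z$, where $Z:=\bigcap_\nu\ker F_\nu$. Thus the following condition holds.

**Condition C.** Each $F_\nu$ is linear and $\rho_\nu$-cocoercive, $a_\nu>0$, $\sum_\nu a_\nu/\rho_\nu<2$ and $\sigma_{n,\nu}\to0$. There is $\tau>0$ with $\tau\le\tau_n\le1$ for all large $n$.

An *orbit* is a sequence $(x_n)_{n\ge n_1}$ satisfying $x_{n+1}=U_nx_n$.

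**Remark 3.1.** The scope of the results is as follows.

- The convergence theorem, Theorem 4.3, needs only Condition C and the series test. The $\sigma_{n,\nu}$ may change sign and need no monotonicity or smoothness.
- Condition (L2) serves only to make the self-adaptive quotient constant. It holds in both experiments of [1]. With prescribed step sizes satisfying Condition C, Theorem 4.3 applies to arbitrary bounded $A_i$.
- The counterexamples have $A_i=I$, so they concern the self-adaptive algorithm itself. Their step sizes are bounded.

## 4. CONVERGENCE ANALYSIS

We first prove that (1.2) is sufficient.

**Lemma 4.1.** *Under Condition C, $\|U_n\|\le1$ for large $n$. For every orbit, $\|x_n\|$ converges, $P_Zx_n$ is constant, $x_n\rightharpoonup P_Zx_{n_1}$, and*
$$\sum_n\Big(\|x_{n+1}-x_n\|^2+\sum_\nu\big(\langle F_\nu x_n,x_n\rangle+\|F_\nu x_n\|^2+\|F_\nu^*x_n\|^2\big)\Big)<\infty.\tag{4.1}$$
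*Moreover, $\sum_n\langle x_n,v\rangle^2<\infty$ for all $v$ in a dense subspace of $Z^\perp$.*

*Proof.* Put $\lambda_\nu=\tau_n(a_\nu+\sigma_{n,\nu})$. There is $c>0$ such that, for large $n$, $\lambda_\nu\ge c$ and $\sum\lambda_\nu/\rho_\nu\le2-c$. By the Cauchy–Schwarz inequality,
$$\Big\|\sum\lambda_\nu F_\nu x\Big\|^2\le\Big(\sum\frac{\lambda_\nu}{\rho_\nu}\Big)\sum\lambda_\nu\rho_\nu\|F_\nu x\|^2\le(2-c)\sum\lambda_\nu\langle F_\nu x,x\rangle .$$
Hence $\|U_nx\|^2\le\|x\|^2-c^2\sum\langle F_\nu x,x\rangle$. Summing along the orbit and using the cocoercivity of $F_\nu$ and $F_\nu^*$ gives (4.1).

The range of $F_\nu$ lies in $Z^\perp$, so $P_Zx_n$ is constant. The vectors $v=\sum F_\nu^*v_\nu$ are dense in $Z^\perp$, and for them $\langle x_n,v\rangle=\sum\langle F_\nu x_n,v_\nu\rangle$ is square summable. This also proves weak convergence. □

For $r\ge2$ define $h_r(t)=rt/(r+t)$ and
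$$f_r(t)=\begin{cases}0,&0\le t\le r,\\ \log(t/r)/\log r,&r\le t\le r^2,\\ 1,&t\ge r^2.\end{cases}$$

**Lemma 4.2.** *Let $(v_n)$ be a finite family in $H$, let $R=\sum v_n\otimes v_n$, and let $K=-K^*$ be bounded. For all real numbers $a$ and $\sigma_n$,*
$$\Big|\sum_n(a+\sigma_n)\langle Kv_n,f_r(R)v_n\rangle\Big|^2\le\frac8{\log^2r}\Big(\sum_n\sigma_n^2\|v_n\|^2\Big)\operatorname{tr}\big(K^*K\,(h_{r^2}(R)-h_r(R))\big).$$

*Proof.* Let $(e_p)$ be an orthonormal eigenbasis of the range of $R$, with eigenvalues $\mu_p>0$. Write $v_n=\sum_p\sqrt{\mu_p}\,u_p(n)e_p$. The finite sequences $u_p$ are orthonormal.

The matrix $K_{pq}=\langle Ke_p,e_q\rangle$ is antisymmetric, and $\sigma_{pq}=\sum_n\sigma_nu_p(n)u_q(n)$ is symmetric. The constant $a$ contributes $a\sum_p\mu_pK_{pp}f_r(\mu_p)=0$. So the sum to be estimated equals
$$\sum_{p,q}\sqrt{\mu_p\mu_q}\,\sigma_{pq}K_{pq}f_r(\mu_q)=\sum_{\mu_p>\mu_q}\big(\sqrt{\mu_p}\,\sigma_{pq}\big)\cdot\sqrt{\mu_q}\,K_{pq}\big(f_r(\mu_q)-f_r(\mu_p)\big).\tag{4.2}$$
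By Bessel's inequality,
$$\sum_{p,q}\mu_p\sigma_{pq}^2\le\sum_p\mu_p\sum_n\sigma_n^2u_p(n)^2=\sum_n\sigma_n^2\|v_n\|^2 .$$

A term on the right of (4.2) vanishes unless $\mu_p>r$ and $\mu_q<\bar\mu:=\min\{\mu_p,r^2\}$. In that case, since $\log^2y\le y$ for $y\ge1$,
$$\mu_q\big(f_r(\mu_p)-f_r(\mu_q)\big)^2\log^2r\le\mu_q\log^2(\bar\mu/\mu_q)\le\bar\mu .$$
Also
$$h_{r^2}(t)-h_r(t)=\frac t{r+t}\cdot\frac{r^2-r}{r^2}\cdot\frac{r^2t}{r^2+t}.$$
This is nonnegative for $t\ge0$, and at least $\frac18\min\{t,r^2\}$ for $t\ge r$. Apply the Cauchy–Schwarz inequality to (4.2) and use $\sum_qK_{pq}^2\le\|Ke_p\|^2$. □

**Theorem 4.3.** *Assume Condition C and put $\Sigma_n=1+\sum_{k\le n}\sum_\nu\sigma_{k,\nu}^2$. If $\sum_n\log n/(n\Sigma_n)=\infty$, then every orbit converges strongly to $P_Zx_{n_1}$.*

*Proof.* Subtracting $P_Zx_{n_1}$, we may assume that the orbit lies in $Z^\perp$. Suppose it does not tend to $0$, and scale it so that $\|x_n\|\to1$.

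Write $F_\nu=S_\nu+K_\nu$ with $S_\nu=S_\nu^*\ge0$ and $K_\nu=-K_\nu^*$. By Lemma 4.1 we can fix $n_*$ such that $|\sigma_{n,\nu}|\le a_\nu$, $\tau\le\tau_n\le1$ and $\|x_n\|^2\le2$ for $n\ge n_*$, and
$$\sum_{n\ge n_*}\Big(\|x_{n+1}-x_n\|^2+4\sum_\nu a_\nu\langle S_\nu x_n,x_n\rangle\Big)\le\frac14.\tag{4.3}$$

*Step 1: the cutoffs.* Let $l$ be large and write $r=r_l$. Split the integers in $[r^7,2r^7)$ into $r^4$ intervals of length $r^3$. By (4.3), one of them, $J$, satisfies $\sum_{n\in J}\|x_{n+1}-x_n\|^2\le r^{-4}$. Put
$$N_l=1+\max J,\qquad R_l=\sum_{n_*\le n<N_l}\tau_n\,x_n\otimes x_n,\qquad Q_l=f_{r_l}(R_l).$$
Then $N_l\le r_{l+3}$, the sequences $N_l$ and $R_l$ are nondecreasing, and $0\le Q_l\le I$.

Since $f_r(t)\le t/r$, we have
$$\|Q_lv\|^2\le\langle Q_lv,v\rangle\le r_l^{-1}\sum_n\langle x_n,v\rangle^2 .$$
By Lemma 4.1 and density, $Q_lx_{n_*}\to0$.

Let $\bar x$ be the mean of the $x_n$ over $J$. Then $\|\bar x-x_{N_l}\|^2\le r^3r^{-4}=1/r$. We can write $\bar x=\sum_n\gamma_n\sqrt{\tau_n}\,x_n$ with $\sum\gamma_n^2\le1/(\tau r^3)$. Use the notation of the proof of Lemma 4.2 for $v_n=\sqrt{\tau_n}\,x_n$. Since $t(1-f_r(t))\le r^2$,
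$$\langle(I-Q_l)\bar x,\bar x\rangle=\sum_p\mu_p(1-f_r(\mu_p))\langle u_p,\gamma\rangle^2\le\frac1{\tau r}.$$
Consequently
$$\langle Q_lx_{N_l},x_{N_l}\rangle-\langle Q_lx_{n_*},x_{n_*}\rangle\to1\qquad(l\to\infty).\tag{4.4}$$

*Step 2: the skew parts must produce this increase.* We have
$$\langle Q_lx_{n+1},x_{n+1}\rangle-\langle Q_lx_n,x_n\rangle\le\|x_{n+1}-x_n\|^2-2\sum_\nu\tau_n(a_\nu+\sigma_{n,\nu})\langle F_\nu x_n,Q_lx_n\rangle .$$
Sum this over $n_*\le n<N_l$. The Cauchy–Schwarz inequality and $Q_lR_lQ_l\le R_l$ give
$$\sum_n\tau_n|\langle S_\nu x_n,Q_lx_n\rangle|\le\operatorname{tr}(S_\nu R_l)^{1/2}\operatorname{tr}(S_\nu Q_lR_lQ_l)^{1/2}\le\operatorname{tr}(S_\nu R_l).$$
By (4.3), the squared increments and the symmetric parts together contribute at most $1/4$. So (4.4) implies, for large $l$,
$$\sum_\nu\Big|\sum_{n_*\le n<N_l}\tau_n(a_\nu+\sigma_{n,\nu})\langle K_\nu x_n,Q_lx_n\rangle\Big|\ge\frac14 .$$
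Put $B=\sum_\nu K_\nu^*K_\nu$. Lemma 4.2 and the Cauchy–Schwarz inequality in $\nu$ yield
$$\frac{\log^2r_l}{256\,\Sigma_{r_{l+3}}}\le\operatorname{tr}\big(Bh_{r_{l+1}}(R_l)\big)-\operatorname{tr}\big(Bh_{r_l}(R_l)\big).\tag{4.5}$$

*Step 3: telescoping.* Put $\Theta_l=\operatorname{tr}(Bh_{r_{l+1}}(R_l))$. The operator $h_r(R)=rI-r^2(rI+R)^{-1}$ increases with $R$. Hence the right side of (4.5) is at most $\Theta_l-\Theta_{l-1}$. By (4.1),
$$0\le\Theta_l\le\operatorname{tr}(BR_l)\le\sum_{n,\nu}\|K_\nu x_n\|^2<\infty .$$
Thus $\sum_l4^l/\Sigma_{r_{l+3}}<\infty$. By Lemma 2.2, this contradicts the hypothesis. □

We now turn to sharpness. The next lemma writes the velocity of a weakly null curve as a combination of two skew fields.

**Lemma 4.4.** *Let $\psi$ be a slow profile. There are maps $\zeta,s,y:\mathbb R\to L^2(\mathbb R)$ with the following properties.*

1. *$\|\zeta(u)\|=1$, and $\zeta(u)\rightharpoonup0$ as $u\to\infty$. The derivative $\zeta'$ exists, is bounded, and is $\frac12$-Hölder continuous.*
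2. *$s(u)+\psi(u)y(u)=-e^{-u}\zeta'(u)$.*
3. *Both $\langle y(u),\zeta(v)\rangle$ and $\langle s(u),\zeta(v)\rangle$ are antisymmetric in $(u,v)$.*
4. *$\|y(u)\|\le C'e^{-u}/|\psi'(u)|$ for some constant $C'$.*

*Proof.* Let $C$ be as in Definition 2.3. Put $\kappa=C+2$ and $\zeta(u)=\sqrt\kappa\,e^{-\kappa|\cdot-u|}$. Property 1 follows from (2.1), applied to the derivative of $\zeta(0)$. Direct integration gives
$$\langle\zeta(u),\zeta(v)\rangle=G(u-v),\qquad G(w)=(1+\kappa|w|)e^{-\kappa|w|}.$$
Integration by parts gives
$$\langle\kappa^2f-f'',\zeta(v)\rangle=2\kappa^{3/2}f(v)\qquad(f\in W^{2,2}(\mathbb R)).\tag{4.6}$$

Define the symmetric function
$$D(u,v)=\frac{e^{-u}-e^{-v}}{\psi(u)-\psi(v)}=\frac{\int_0^1e^{-u-t(v-u)}\,dt}{\int_0^1|\psi'(u+t(v-u))|\,dt},$$
using the second expression when $u=v$. The first two $v$-derivatives of each integral are bounded by a constant times that integral. Also $\log|\psi'|$ is $C$-Lipschitz. Therefore
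$$|D|+|\partial_vD|+|\partial_v^2D|\le C_1\frac{e^{-u}}{|\psi'(u)|}\,e^{(C+1)|u-v|}.$$

The function $G'(w)=-\kappa^2we^{-\kappa|w|}$ has a Lipschitz derivative. It and its first two derivatives are $O((1+|w|)e^{-\kappa|w|})$. Hence
$$k_u(v):=-G'(u-v)D(u,v)$$
belongs to $W^{2,2}(\mathbb R)$, with norm $O(e^{-u}/|\psi'(u)|)$.

Put $y(u)=(\kappa^2k_u-k_u'')/(2\kappa^{3/2})$, and define $s(u)$ by property 2. Property 4 is then clear. By (4.6), $\langle y(u),\zeta(v)\rangle=k_u(v)$, which is antisymmetric because $G'$ is odd. Finally,
$$\langle s(u),\zeta(v)\rangle+\langle s(v),\zeta(u)\rangle=-G'(u-v)(e^{-u}-e^{-v})-(\psi(u)-\psi(v))k_u(v)=0 .\qquad\square$$

**Lemma 4.5.** *Let $F_1,F_2$ be linear and $\rho$-cocoercive, and let $\lambda_{n,\nu}\ge0$ satisfy $\lambda_{n,1}+\lambda_{n,2}\le\rho/2$. Suppose that $z_n\rightharpoonup0$, $\|z_n\|\to1$, $F_\nu(z_n+p_{n,\nu})=g_{n,\nu}$, and that*
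$$P_n:=\sum_\nu\|p_{n,\nu}\|^2,\qquad E_n:=\Big\|z_{n+1}-z_n+\sum_\nu\lambda_{n,\nu}g_{n,\nu}\Big\|$$
*are summable. Then, for some $x_1$, the sequence $x_{n+1}=x_n-\sum_\nu\lambda_{n,\nu}F_\nu x_n$ does not converge strongly.*

*Proof.* Put $d_n=x_n-z_n$ and $\eta_\nu=F_\nu x_n-g_{n,\nu}=F_\nu(d_n-p_{n,\nu})$. Cocoercivity gives
$$2\langle\eta_\nu,d_n\rangle\ge2\rho\|\eta_\nu\|^2+2\langle\eta_\nu,p_{n,\nu}\rangle\ge\rho\|\eta_\nu\|^2-\rho^{-1}\|p_{n,\nu}\|^2 .$$
Also $\|\sum\lambda_{n,\nu}\eta_\nu\|^2\le\frac\rho2\sum\lambda_{n,\nu}\|\eta_\nu\|^2$. Hence $\|d_n-\sum\lambda_{n,\nu}\eta_\nu\|^2\le\|d_n\|^2+P_n$, and so
$$\|d_{n+1}\|\le(\|d_n\|^2+P_n)^{1/2}+E_n .$$
If $d_{n_*}=0$, induction gives
$$\|d_n\|\le\Big(\sum_{n_*\le k<n}P_k\Big)^{1/2}+\sum_{n_*\le k<n}E_k .$$
For large $n_*$, this is at most $1/4$ for all $n\ge n_*$.

Each iteration operator is invertible, because $\|\sum\lambda_{n,\nu}F_\nu\|\le1/2$. So we can choose $x_1$ with $x_{n_*}=z_{n_*}$. A strong limit of $x_n$ would have norm at least $3/4$, since $\|z_n\|\to1$. It would also have norm at most $1/4$, since $z_n\rightharpoonup0$. □

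**Theorem 4.6.** *Let $0<\tau\le\tau_n\le1$, put $t_n=1+\sum_{k<n}\tau_k$, and let $\psi$ be a slow profile. Let $a_1,a_2>0$ and $b_1,b_2\in\mathbb R$ satisfy $a_1b_2\ne a_2b_1$. Suppose that $a_\nu+\sigma_{n,\nu}\ge0$ and*
$$\sum_n|\sigma_{n,\nu}-b_\nu\psi(\log t_n)|^2<\infty\qquad(\nu=1,2).\tag{4.7}$$
*Then there are $1$-cocoercive linear operators $F_1,F_2$ on a separable Hilbert space such that Condition C holds, $Z=\{0\}$, $\|U_n\|\le1$ for all $n$, and the continuous seminorm*
$$q(x)=\lim_n\|U_n\cdots U_1x\|$$
*is not identically zero.*

*Proof.* Put $u_n=\log t_n$, $z_n=\zeta(u_n)$, $s_n=s(u_n)$ and $y_n=y(u_n)$. Since $t_n\asymp n$, we have $|\psi'(u_n)|\asymp|\psi'(\log n)|$. Lemma 4.4 and Definition 2.3 then give $\sum(\|s_n\|^2+\|y_n\|^2)<\infty$.

Define $g_{n,1},g_{n,2}$ by
$$a_1g_{n,1}+a_2g_{n,2}=s_n,\qquad b_1g_{n,1}+b_2g_{n,2}=y_n .$$
Then $\sum_n\|g_{n,\nu}\|^2<\infty$, and $\langle g_{n,\nu},z_k\rangle+\langle z_n,g_{k,\nu}\rangle=0$ for all $n,k$.

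Put $\lambda_{n,\nu}=\tau_n(a_\nu+\sigma_{n,\nu})$, and fix $\rho\ge\max\{1,a_1+a_2\}$ with $\lambda_{n,1}+\lambda_{n,2}\le\rho/2$ for all $n$. The families $(z_n+\rho g_{n,\nu})_n$ and $(z_n-\rho g_{n,\nu})_n$ have the same Gram matrix. So a linear isometry $W_\nu$, defined on the closed span of the first family, maps it term by term to the second.

Extend $W_\nu$ by zero on the orthogonal complement, and put $F_\nu=(I-W_\nu)/(2\rho)$. This operator is $\rho$-cocoercive, and
$$F_\nu(z_n+\rho g_{n,\nu})=g_{n,\nu}.\tag{4.8}$$
Condition C holds, and the computation in Lemma 4.1 gives $\|U_n\|\le1$ for every $n$.

Since $u_{n+1}-u_n=\tau_ne^{-u_n}+O(n^{-2})$, properties 1 and 2 of Lemma 4.4 give
$$z_{n+1}=z_n-\tau_n\sum_\nu(a_\nu+b_\nu\psi(u_n))g_{n,\nu}+O(n^{-3/2}).\tag{4.9}$$
Replacing $b_\nu\psi(u_n)$ by $\sigma_{n,\nu}$ adds a summable error, by (4.7) and the Cauchy–Schwarz inequality. Lemma 4.5 now provides an orbit that does not converge strongly.

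Subtract from this orbit its projection onto $Z$, and restrict both operators to the invariant subspace $Z^\perp$. The restricted operators have trivial common kernel, and $q\not\equiv0$. □

We can now answer the questions of Section 1.

**Theorem 4.7.** *Fix parameters satisfying (P1) and (P2), and a positive nondecreasing sequence $V_n$. Call the enlargements admissible if they satisfy (P3) and*
$$\sum_{k\le n}\sum_{i,j}(\phi_{k,i}^j)^2\le V_n\qquad\text{for all }n.$$

**(i)** *Suppose (1.2) holds. For all admissible enlargements and every problem satisfying Assumption L, every sequence generated by Algorithm 1.1 converges strongly to a point of $\Omega$. If $x_0=x_1=0$, the limit is the minimum-norm solution.*

**(ii)** *Suppose (1.2) fails. Then there are admissible enlargements, one decreasing and the others zero, and a problem with $A_i=I$, linear firmly nonexpansive $T_i^j$ and $\Omega=\{0\}$, with the following property. For all $x_1$ in a nonempty open set, all $x_0$ and all permitted $\theta_n$, the iterates converge weakly but not strongly. If $\theta_n\equiv0$, this happens for every $x_1$ outside a proper closed subspace.*

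*Proof.* (i) For large $n$, (3.1) gives
$$\|x_{n+1}-x^\dagger\|\le\|x_n-x^\dagger\|+\alpha_n\|x^\dagger\|+\epsilon_n .$$
So $(x_n)$ is bounded and $\sum\|w_n-x_n\|<\infty$. For large $n_1$, the sequence $x_n-x^\dagger$ stays within $\sum_{n\ge n_1}\|w_n-x_n\|$ of the orbit that starts from $x_{n_1}-x^\dagger$.

That orbit converges strongly to a point of $Z$ by Theorem 4.3, because $\Sigma_n=O(V_n)$. Letting $n_1\to\infty$ shows that $(x_n)$ is Cauchy, with limit in $x^\dagger+Z=\Omega$. If $x_0=x_1=0$, all iterates lie in $Z^\perp$, so the limit is $P_\Omega0$.

(ii) Put
$$\omega_l=\sum_{k\ge0}2^{-|k-l|}\,4^k/V_{r_k}.$$
By Lemma 2.2, $\sum\omega_l<\infty$. Also $\omega_l\ge4^l/V_{r_l}$ and $\frac12\le\omega_{l+1}/\omega_l\le2$. The numbers $\frac12\log(2^l/\omega_l)$ have bounded increments. So they are the values $\chi(l)$ of a smooth function $\chi$ whose first three derivatives are bounded. For large $u$ put
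$$\psi(u)=\exp\Big(-\frac u2+\chi\Big(\log_2\frac u{\log2}\Big)\Big).$$
Then $\psi^{(k)}/\psi\to(-1/2)^k$ for $k=1,2,3$, and $\psi(\log n)^2\asymp2^l/(n\omega_l)$ for $r_l\le n<r_{l+1}$. Hence
$$\sum_{r_l\le n<r_{l+1}}\frac1{n^2\psi'(\log n)^2}\asymp\omega_l,\qquad\sum_{r_l\le n<r_{l+1}}\psi(\log n)^2\asymp\frac{4^l}{\omega_l}.$$
The first relation shows that $\psi$ extends to a slow profile. For the second, note that
$$\sum_{k\le l}4^k/\omega_k\le2\cdot4^l/\omega_l\le2V_{r_l}.$$
Since $\psi(\log t_n)\asymp\psi(\log n)$, we obtain $\sum_{k\le n}\psi(\log t_k)^2=O(V_n)$.

So $\phi_{n,1}^1=\varepsilon\psi(\log t_n)$, with all other enlargements zero, is admissible for small $\varepsilon>0$. Apply Theorem 4.6 to the pairs $(i,j)=(1,1)$ and $(0,1)$. Take $T_1^1=I-F_1$ and $T_0^1=I-F_2$, and let every other $T_i^j$ and every $A_i$ be the identity.

The comparison with orbits used in (i), combined with Lemma 4.1, gives $x_n\rightharpoonup0$. Put $\Pi_n=\prod_{k<n}(1-\alpha_k)$, so that $\Pi_n\to\Pi_\infty>0$. Since every $U_n$ is a contraction,
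$$\|x_n-\Pi_nU_{n-1}\cdots U_1x_1\|\le\sum_{k<n}\theta_k\|x_k-x_{k-1}\|\le\sum_k\epsilon_k .$$
Thus $\liminf\|x_n\|>0$ on the nonempty open set where $\Pi_\infty q(x_1)>\sum\epsilon_k$. If $\theta_n\equiv0$, it suffices that $q(x_1)>0$. □

The same example limits the speed of the regularized method of [1].

**Corollary 4.8.** *Take the problem and enlargements of Theorem 4.7(ii), and $\theta_n\equiv0$. For every sequence $\alpha_n\in[0,1)$, summable or not, the distance to the solution $0$ satisfies*
$$q(x_1)\prod_{k<n}(1-\alpha_k)\le\|x_n\|\le\|x_1\|\prod_{k<n}(1-\alpha_k).$$

*Proof.* We have $x_n=\Pi_nU_{n-1}\cdots U_1x_1$, and the $U_n$ are contractions that do not depend on $(\alpha_n)$. □

So, for an open dense set of starting points, all the evaluations of the mappings together improve on shrinking alone by only a bounded factor.

## 5. APPLICATIONS

### 5.1. Systems of split monotone inclusions

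Consider the system $0\in B_i^j(A_ix)$, where each $B_i^j$ is maximal monotone with affine graph. This is a special case of [1, Section 5.3]. The resolvents $T_i^j=(I+B_i^j)^{-1}$ are affine and firmly nonexpansive. Conversely, by Minty's theorem [14], every linear firmly nonexpansive mapping $T$ is the resolvent of the maximal monotone linear relation $T^{-1}-I$. We obtain the following.

**Theorem 5.1.** *Both parts of Theorem 4.7 hold within the class of consistent systems of this form that satisfy (L2).*

### 5.2. Quasi-periodic products

Sakai [17] proved that a product of finitely many orthogonal projections converges strongly if each projection occurs in every block of some fixed length. Periodic products of linear firmly nonexpansive mappings also converge strongly [3]. The natural common extension of these two results is false.

**Theorem 5.2.** *There are linear firmly nonexpansive mappings $T_1,T_2$ on $L^2(\mathbb R)$, a point $x$, and indices $i_n\in\{1,2\}$, with both values occurring among any three consecutive terms, such that $T_{i_n}\cdots T_{i_1}x$ does not converge strongly.*

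*Proof.* Use the construction in the proof of Theorem 4.6, before the final restriction, with
$$\tau_n=1,\quad a_1=a_2=\tfrac12,\quad b_1=-b_2=1,\quad\psi(u)=\tfrac16e^{-u/4},\quad\sigma_{n,\nu}=b_\nu\psi(\log n),\quad\rho=2 .$$
Put $T_\nu=I-F_\nu$. Here $y_n=g_{n,1}-g_{n,2}$, $\lambda_{n,1}+\lambda_{n,2}=1$ and $\lambda_{n,1}\in(\frac12,\frac23]$.

Let $\Lambda_n=\sum_{k<n}\lambda_{k,1}$ and $\vartheta_n=\Lambda_n-\lfloor\Lambda_n\rfloor$. Set $i_n=1$ if $\lfloor\Lambda_{n+1}\rfloor>\lfloor\Lambda_n\rfloor$, and $i_n=2$ otherwise. Since $\Lambda_{n+3}-\Lambda_n\in(\frac32,2]$, any three consecutive indices contain both values. Moreover,
$$g_{n,i_n}=\sum_\nu\lambda_{n,\nu}g_{n,\nu}-(\vartheta_{n+1}-\vartheta_n)y_n .$$
For $\tilde z_n=z_n+\vartheta_ny_n$, relation (4.9) therefore gives
$$\tilde z_{n+1}-\tilde z_n+g_{n,i_n}=\vartheta_{n+1}(y_{n+1}-y_n)+O(n^{-3/2}).$$

For this $\psi$ we have $D(u,v)=e^{-3u/4}D(0,v-u)$. So $y(u)$ is $e^{-3u/4}$ times the translate of $y(0)$ by $u$. The function $y(0)$ is smooth apart from a jump at $0$, and it decays exponentially together with its derivative. By (2.1), $\|y_{n+1}-y_n\|=O(n^{-5/4})$, which is summable.

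By (4.8), Lemma 4.5 applies to $\tilde z_n$ with $p_{n,\nu}=2g_{n,\nu}-\vartheta_ny_n$, with weight $1$ on $i_n$ and weight $0$ on the other index. □

## 6. EXAMPLES

Both examples are exact consequences of Section 4. We assume (P1) and (P2).

**Example 6.1.** Let $\xi_n=\xi+O(1/n)$ and
$$\phi_{n,i}^j=d_i^j\,n^{-s}(\log(n+1))^{\eta},\qquad s>0,\quad\eta\in\mathbb R,\quad d_i^j\ge0 .$$
Suppose the ratios $d_i^j/\phi_i^j$ are not all equal. Table 1 shows whether Algorithm 1.1 converges strongly on every problem satisfying Assumption L.

TABLE 1. Power-logarithmic enlargements

| Exponents | Growth of $\Sigma_n$ | Strong convergence guaranteed |
|---|---|---|
| $s>1/2$ | bounded | yes |
| $s=1/2,\ \eta\le1/2$ | $O(\log^2n)$ | yes |
| $s=1/2,\ \eta>1/2$ | $\asymp(\log n)^{2\eta+1}$ | no |
| $0<s<1/2$ | $\asymp n^{1-2s}(\log n)^{2\eta}$ | no |

The first two rows follow from Theorem 4.7(i).

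For the other two, put $\psi(u)=e^{-sv}v^\eta$ for large $u$, where $v=u-\log(1-\xi)$. This is a slow profile, since $\sum_{n\ge2} n^{2s-2}(\log n)^{-2\eta}<\infty$. As $t_n=(1-\xi)n+O(\log n)$, condition (4.7) holds with $b_\nu=\delta_i\beta_i^jd_i^j$. Apply Theorem 4.6 to two pairs with different ratios, and conclude as in Theorem 4.7(ii).

**Example 6.2.** The experiments in [1] use $\xi_n=(n+1)/(2n+1)$, $\phi_i^j=0.98$ and $\phi_{n,i}^j=100n^{-0.01}$. All ratios are equal, so the enlargement can be absorbed into $\tau_n$. Theorem 4.3 with $\sigma_{n,\nu}=0$ then gives strong convergence under Assumption L, even with summable $\alpha_n$.

If a single $\phi_i^j$ is changed to $0.97$, the last row of Table 1 applies and this guarantee is lost.

## 7. CONCLUSION

For affine mappings, constant weights and multiples of coisometries, the series (1.2) decides exactly which bounds on the enlargements allow the condition $\sum\alpha_n=\infty$ to be removed from the method of [1] while keeping strong convergence. Beyond this threshold, one decreasing enlargement can destroy strong convergence.

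The obstruction comes from the skew parts of the mappings. If every $F_\nu$ is self-adjoint, Step 2 of the proof of Theorem 4.3 already gives a contradiction, with no condition on $\Sigma_n$. The effect therefore does not occur for projections in this setting. We make no convergence claim for the self-adaptive rule when (L2) fails, since the step sizes then depend on the iterates.
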